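\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\med}{med}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bE}{\overline{\mathrm{E}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bj}{\bm{j}}
\newcommand{\Ind}{\mathbb{I}}

\begin{document}

\title{Posterior Contraction for Multivariate Isotonic Regression:\\
Limits on the Loss, the Design and the Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
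We study regression on $d\ge2$ random predictors when the regression function is coordinatewise nondecreasing with values in $[0,1]$. For a bounded design density, Wang and Ghosal obtained the $\LL_1$-contraction rate $n^{-1/(d+2)}$ by projecting the posterior of a histogram prior. We determine how far the loss can be strengthened and the design condition weakened. If the design density is only bounded in $\LL_q$, $1<q\le\infty$, and the errors are normal, then the worst-case design-weighted $\LL_p$-error of every procedure, $1\le p<\infty$, is at least of the order
\[
\max\{n^{-1/(d+2)},\ n^{-(q-1)/(p(dq-1))}\}.
\]
We construct one prior, supported on monotone functions and free of $n$, $p$ and $q$, whose ordinary posterior attains this rate with no logarithmic factor, for sub-Gaussian errors with a known bound on their scale. The only exception is $p=1$, $q\le(d+1)/2$, where our upper bound loses a factor $n^{o(1)}$. Thus the rate $n^{-1/(d+2)}$ extends exactly up to $p=1+2/d$ for bounded densities. In $\LL_1$ it is attainable for $q>(d+1)/2$ and unattainable for $q<(d+1)/2$. We also show, for a uniform design and normal errors, that free knots do not make histogram priors with independent normal heights optimal. Their unrestricted posterior is polynomially suboptimal for every $p>1$. Under a prior mass condition on the grid, so is every projection on step functions of the sampled grid when $p>(d+2)/(d+1)$. The optimal prior is a theoretical example, and we give no sampling algorithm for it.
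\vskip 0.3cm

\noindent
{\bf Keywords:} Multivariate isotonic regression; Contraction rate; Minimax lower bound; Unbounded design density; Dyadic trees.
\end{abstract}

\section{Introduction}

Monotonicity is one of the few assumptions under which a regression function can be estimated without any smoothness. With several predictors it allows two very different kinds of behavior. The function may rise gradually throughout the domain, or it may jump across an irregular surface. Which of the two is harder to estimate depends on the loss and on the distribution of the predictors.

The frequentist theory is well developed for lattice designs and for design densities bounded above and below. Chatterjee et al.\ \cite{CGS} and Han et al.\ \cite{Han} showed that least squares attains the squared $\LL_2$-risk $n^{-1/d}$ up to logarithmic factors. Fokianos et al.\ \cite{FLN} studied the $\LL_1$-risk of a block estimator. Deng and Zhang \cite{DZ} proved the lower bound $n^{-\min\{p/(d+2),1/d\}}$ for the $p$th power of the $\LL_p$-loss and gave $\LL_p$-risk bounds for the block estimator. For $p=2$, their bounds match when $d\ge3$ and differ by a logarithm when $d=2$.

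Less is known about Bayesian methods. Priors supported on multivariate monotone functions were proposed by Saarela and Arjas \cite{SA} and Chipman et al.\ \cite{mBART}. Kim and Mak \cite{KM} obtained contraction rates for a monotone prior under a transformed additive structure. For the full class, Wang and Ghosal \cite{WG} put independent normal priors on the heights of a regular histogram and projected posterior draws on the monotone cone. They obtained the $\LL_1$-rate $n^{-1/(d+2)}$ for bounded design densities. They chose projection partly because priors that obey the constraint are hard to analyze. They also noted that their argument gives only $n^{-1/(pd+2)}$ in $\LL_p$, and they doubted that the free knots used for $d=1$ by Chakraborty and Ghosal \cite{CG} would help. The general theory of posterior contraction (Ghosal and van der Vaart \cite{GV}) does not settle these matters. For $d\ge3$ the $\LL_2$-entropy of the class is of the order $\epsilon^{-2(d-1)}$ (Gao and Wellner \cite{GW}), so no prior meets the usual prior mass condition uniformly at a rate faster than $n^{-1/(2d)}$.

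In this paper, we find how far the contraction theorem of \cite{WG} can be taken, for $d\ge2$ and functions with values in $[0,1]$. We first prove a minimax lower bound in $\LL_p$ for normal errors and design densities in an $\LL_q$-ball. We then construct a single prior on monotone functions whose posterior matches this bound up to a constant, for sub-Gaussian errors with a known bound on the scale. This holds simultaneously for all $1\le p<\infty$ and $1<q\le\infty$, except that we lose a factor $n^{o(1)}$ when $p=1$ and $q\le(d+1)/2$. Neither a projection nor tuning to the sample size is needed. Finally, we confirm the doubt about free knots by proving lower bounds for the posterior itself. We know of no earlier determination of the minimax rate for finite $q$. Nor do we know of an earlier prior on this class whose posterior is proved to attain $n^{-1/(d+2)}$, even for $p=1$ and a uniform design.

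For the upper bound, we move each posterior draw a short distance toward the truth and compare the posterior weights before and after the move. The closest earlier argument is that of Hoffmann et al.\ \cite[Section 4]{HRS}, who compared slices of a sample-size-dependent sieve through injective maps. Our moves are not injective. Instead, a base measure dominates a multiple of its image under every move, as the universal distributions of Solomonoff and Levin do for computable maps; see Li and Vit\'anyi \cite{LV}. Our tree approximations and their encoding follow ideas of Cohen et al.\ \cite{CDPX,CDDD}. They are kept monotone by a recursion modeled on the play operator of hysteresis theory \cite{KP}. Lemma~\ref{lem:pack} is a multiscale form of the diagonal counting in \cite[Lemma A.2]{WG}. The lower bound for random grids uses the prior mass comparison of Castillo \cite{Cas}. Heo and Jeong \cite{HJ} likewise combine an approximation bound with posterior control of the model size, for axis-aligned forests.

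Section~\ref{sec:setup} describes the model and the prior. The three theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. The appendix contains four lemmas on dyadic trees.

\section{Setup, prior and posterior}\label{sec:setup}

Throughout, $d\ge2$ and the domain is $[0,1)^d$, with the coordinatewise order $\preceq$. Let $\cM$ be the class of nondecreasing functions from $[0,1)^d$ to $[0,1]$. We write $|U|$ for Lebesgue measure, $\#$ for cardinality, $\Ind$ for an indicator and $\med$ for the median of three numbers. The norms of $\LL_p(G)$ and of the Lebesgue space $\LL_p$ are $\|\cdot\|_{p,G}$ and $\|\cdot\|_p$. The conjugate exponent of $q$ is $q'$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$, $f_0$ or the particular design.

The data $\DD_n$ consist of $n\ge2$ independent copies $(\bX_i,Y_i)$ of $(\bX,Y)$, where
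\[
Y=f_0(\bX)+\varepsilon
\]
and $\varepsilon$ is independent of $\bX$. Expectation under this model is denoted by $\E_0$, and $N(U)=\#\{i:\bX_i\in U\}$.

\begin{assumption}[Design]\label{as:design}
The distribution $G$ of $\bX$ has a density $g$ with $\|g\|_q\le\kappa$, where $1<q\le\infty$ and $\kappa>1$.
\end{assumption}

\begin{assumption}[Data]\label{as:data}
The function $f_0$ belongs to $\cM$. For a known $\sigma>0$, we have $\E_0e^{z\varepsilon}\le e^{z^2\sigma^2/2}$ for all $z\in\RR$.
\end{assumption}

A dyadic cube of level $l\ge0$ is a product of $d$ intervals of the form $[(j-1)2^{-l},j2^{-l})\subset[0,1)$. The letter $Q$ always denotes a dyadic cube. For a sequence $(\theta_l)$, we write $\theta_Q$ for its value at the level of $Q$. A \emph{tree} is a finite set $T$ of dyadic cubes that contains all ancestors of its members. Its \emph{leaves} are the maximal dyadic cubes not in $T$; they partition $[0,1)^d$. For a function $u$, put
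\[
\omega_Q(u)=\sup_Qu-\inf_Qu,\qquad T(u)=\{Q:\omega_Q(u)>0\},\qquad s(u)=\#T(u).
\]
Let $\cM^\circ=\{u\in\cM:s(u)<\infty\}$.

We first define a way of simplifying a function that preserves monotonicity. A \emph{threshold sequence} is a nondecreasing sequence $\theta=(\theta_l)_{l\ge0}$ with values in $\{1,1/2,1/4,\ldots\}$. Given $u\in\cM$, let $a_Q^-$ be the largest integer multiple of $\theta_Q$ strictly below $\sup_Qu$. Let $a_Q^+$ be the smallest integer multiple of $\theta_Q$ strictly above $\inf_Qu$. Starting from $u_{-1}=0$, set
\begin{equation}\label{eq:rec}
u_l=\med(a_Q^-,u_{l-1},a_Q^+)\quad\text{on each cube $Q$ of level $l$}.
\end{equation}
If $T_\theta(u)=\{Q:\omega_Q(u)>\theta_Q\}$ is finite, then by Lemma~\ref{lem:prune} the recursion stabilizes at a function $P_\theta u\in\cM^\circ$. We write $P_t$ when $\theta_l=t$ for all $l$.

Let $\mathcal{H}$ consist of all $P_\theta u$ with $u\in\cM$ and $L(\theta):=\inf\{l:\theta_l=1\}<\infty$. The complexity of $h\in\mathcal{H}$ is
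\begin{equation}\label{eq:comp}
\mathrm{cx}(h)=\inf\Big\{1+L(\theta)+\log_2\frac1{\theta_0}+\sum_{Q\in T_\theta(u)}\Big(\frac{\omega_Q(u)}{\theta_Q}\Big)^{1/2}:\ P_\theta u=h\Big\}.
\end{equation}
By Lemma~\ref{lem:code}, we can list $\mathcal{H}$ as $h^{(1)},h^{(2)},\ldots$ in order of nondecreasing complexity. For $t\in\{1,1/2,\ldots\}$ and $h\in\mathcal{H}$, define the \emph{move}
\[
R_{t,h}f=\med(P_tf-2t,\ h,\ P_tf+2t),\qquad f\in\cM^\circ.
\]
Lemma~\ref{lem:prune} gives $|P_tf-f|\le t$. Hence $R_{t,h}f$ lies pointwise between $f$ and $h$, and
\begin{equation}\label{eq:move}
\min(t,|f-h|)\le|f-R_{t,h}f|\le3t,\qquad T(R_{t,h}f)\subset T(h)\cup\{Q:\omega_Q(f)>t\}.
\end{equation}
A median of nondecreasing functions is nondecreasing, so $R_{t,h}$ maps $\cM^\circ$ into itself.

To define the prior, start from the zero function and apply $K$ independent random moves. Here $K$ is independent of the moves and equals $m$ with probability $2^{-m-1}$, $m\ge0$. Each move uses the pair $(t,h)=(2^{-m},h^{(j)})$ with probability
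\[
\mu(2^{-m},h^{(j)})=\frac{2^{-m-1}}{j(j+1)}.
\]
Let $\Pi_0$ be the law of the resulting function. It is a discrete distribution on $\cM^\circ$. Our prior and its posterior under the normal working likelihood are
\begin{equation}\label{eq:prior}
\Pi(f)\propto\Pi_0(f)e^{-\beta s(f)},\qquad\Pi(f\mid\DD_n)\propto\Pi(f)e^{\ell(f)},
\end{equation}
where $\beta=2^{d+5}$ and $\ell(f)=-(2\sigma^2)^{-1}\sum_i(Y_i-f(\bX_i))^2$. The prior depends only on $d$.

\section{Main results}\label{sec:main}

For $1\le p<\infty$ and $1<q\le\infty$, put
\[
\gamma=\frac{q-1}{dq-1},\qquad r=(d+2)\gamma,\qquad\epsilon_n=\max\{n^{-1/(d+2)},n^{-\gamma/p}\},
\]
with $\gamma=1/d$ for $q=\infty$. Note that $0<r\le2$, and that $r>1$ if and only if $q>(d+1)/2$. We begin with the lower bound. For $q=\infty$ it is the bound of Deng and Zhang \cite{DZ}.

\begin{theorem}\label{thm:lower}
Let $\varepsilon\sim\mathrm{N}(0,\sigma^2)$. There is a constant $c=c(d,p,q,\kappa,\sigma)>0$ such that, for every $n$, some $G$ satisfying Assumption~\ref{as:design} has
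\[
\inf_{\hat f}\sup_{f_0\in\cM}\E_0\|\hat f-f_0\|_{p,G}^p\ge c\,\epsilon_n^p.
\]
The infimum is over all estimators, which may be randomized and may use $G$.
\end{theorem}

A draw from a posterior or a projection-posterior is a randomized estimator, so the bound applies to both. The prior of Section~\ref{sec:setup} attains it.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:design} and \ref{as:data} hold, and let $\Pi$ be given by \eqref{eq:prior}. If $1<p<\infty$, or if $p=1$ and $q>(d+1)/2$, then for all $n\ge2$,
\begin{equation}\label{eq:main}
\E_0\int\|f-f_0\|_{p,G}^p\,d\Pi(f\mid\DD_n)\le C\epsilon_n^p,
\end{equation}
where $C=C(d,p,q,\kappa,\sigma)$. If $p=1$ and $q\le(d+1)/2$, then for every $a>0$ the left side is at most $C_an^a\epsilon_n$, where $C_a=C_a(d,q,\kappa,\sigma)$.
\end{theorem}

Whenever \eqref{eq:main} holds, Markov's inequality gives $\E_0\Pi(\|f-f_0\|_{p,G}>M_n\epsilon_n\mid\DD_n)\to0$ for every $M_n\to\infty$, uniformly in $f_0$ and $G$. By Jensen's inequality, the posterior mean is then a monotone estimator with minimax risk up to a constant.

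For $p>1$, the two theorems show that the rate $n^{-1/(d+2)}$ is attainable if and only if
\[
p\le\frac{(d+2)(q-1)}{dq-1}.
\]
No logarithm appears in the case of equality. For $p=1$, the rate is attainable if $q>(d+1)/2$ and unattainable if $q<(d+1)/2$. We do not decide the case $p=1$, $q=(d+1)/2$.

\begin{remark}
The rate can fail for a design that does not change with $n$. Let $g(\bx)\propto|x_1+\cdots+x_d-1|^{-a}$ with $2/(d+1)<a<1$. In the second construction in the proof of Theorem~\ref{thm:lower}, each cell then has probability of the order $J^{a-d}$. Taking $J\asymp n^{1/(d-a)}$ shows that the minimax $\LL_1(G)$-risk is at least of the order $n^{-(1-a)/(d-a)}\gg n^{-1/(d+2)}$.
\end{remark}

\begin{remark}
The theorem of Wang and Ghosal \cite{WG} also covers deterministic designs, errors with only a finite variance and functions of unknown range, and their procedure is easy to compute. Theorem~\ref{thm:upper} makes no claim in these directions.
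\end{remark}

Next we turn to free knots. A \emph{grid} is a product of $d$ finite partitions of $[0,1)$ into intervals. A \emph{grid prior} $\Pi_n$ first draws a grid from an arbitrary distribution, which may depend on $n$. It then gives the cells $I$ independent heights with laws $\mathrm{N}(\zeta_I,\sigma^2\lambda_I^2)$, where $|\zeta_I|\le B$ and $B^{-1}\le\lambda_I^2\le B$ for a constant $B$. With $\sigma$ known, the priors of \cite{WG} are of this form.

\begin{theorem}\label{thm:grid}
Let $G$ be uniform, $\varepsilon\sim\mathrm{N}(0,\sigma^2)$ and $f_0(\bx)=\Ind\{x_1+\cdots+x_d\ge d/2\}$. Let $\Pi_n$ be grid priors and $1\le p<\infty$. There is a constant $c=c(d,p,B,\sigma)>0$ for which the following hold.
\begin{enumerate}
\item[{\rm(i)}] For every $n$ and every data set, $\Pi_n(\|f-f_0\|_p\ge cn^{-1/(pd+2)}\mid\DD_n)\ge1/2$.
\item[{\rm(ii)}] Let $J=\lceil(n/\log n)^{1/(d+1)}\rceil$. Suppose that the grids with $J$ intervals on each axis, all of length at most $B/J$, have total prior probability at least $\exp(-BJ^d\log n)$. Let $f^*$ be any function, computed from the data and the posterior draw, that is constant on the cells of the sampled grid. Then
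\[
\E_0\Pi_n\big(\|f^*-f_0\|_p\le c(n/\log n)^{-1/(p(d+1))}\mid\DD_n\big)\to0.
\]
\end{enumerate}
\end{theorem}

By Part (i), no choice of knots improves the rate $n^{-1/(pd+2)}$ that a projection can inherit from the unrestricted posterior. Part (ii) allows for the possibility that the projection does better than the draw. Its condition holds for the prior on the number of intervals in \cite[Assumption 3]{WG}, with equispaced or independent uniform knots. The resulting bound is polynomially larger than the minimax rate for every $p>(d+2)/(d+1)$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $I_{\bj}$, $\bj\in\{1,\ldots,J\}^d$, be the cells of the regular grid, and write $|\bj|=j_1+\cdots+j_d$. Suppose that for some index set $S$ and some $\Delta>0$, all the functions
\[
f_{\bm e}=f_*+\Delta\sum_{\bj\in S}e_{\bj}\Ind_{I_{\bj}},\qquad\bm e\in\{0,1\}^S,
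\]
belong to $\cM$, and that $nG(I_{\bj})\Delta^2\lesssim1$ for $\bj\in S$. If two vectors $\bm e$ differ in one coordinate, the corresponding laws of $\DD_n$ have bounded Kullback--Leibler divergence. Their total variation distance is therefore bounded away from one \cite[Lemma 2.6]{Tsy}. Also, $|y|^p+|y-\Delta|^p\ge2^{1-p}\Delta^p$ for all $y$. Averaging over $\bm e$ and pairing neighbors, as in Assouad's lemma, bounds the minimax risk from below by a multiple of $\Delta^p\sum_{\bj\in S}G(I_{\bj})$.

First let $G$ be uniform, $J=\lceil n^{1/(d+2)}\rceil$ and $\Delta=1/(dJ)$. Let $S$ contain all indices, and let $f_*=\Delta(|\bj|-d)$ on $I_{\bj}$. Distinct indices $\bj\preceq\bj'$ satisfy $|\bj'|\ge|\bj|+1$, so every $f_{\bm e}$ is in $\cM$. This gives the bound $n^{-p/(d+2)}$.

Next let $S=\{\bj:|\bj|=J+d-1\}$ and $\Delta=1$. Let $f_*$ be the indicator of the cells with $|\bj|>J+d-1$. Again every $f_{\bm e}$ is in $\cM$. We have $\#S\asymp J^{d-1}$, so $U=\bigcup_{\bj\in S}I_{\bj}$ has $|U|\asymp1/J$. Put
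\[
m=\min(1,\kappa-1)|U|^{1/q'},\qquad g=1-m+m\Ind_U/|U|.
\]
Then $\|g\|_q\le\kappa$, and $G(I_{\bj})\asymp J^{-(d-1+1/q')}$ for $\bj\in S$. The choice $J=\lceil n^{1/(d-1+1/q')}\rceil$ gives a bound of the order $J^{-1/q'}\asymp n^{-\gamma}$. We use whichever design gives the larger bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bE$ denote expectation over both the data and a posterior draw $f$. It is enough to prove that
\begin{equation}\label{eq:goal}
\bE\|f-f_0\|_{p,G}^p\lesssim n^{-\gamma}\qquad\text{whenever }1<p\le2\text{ and }p\ge r.
\end{equation}
Indeed, the case $p>2$ follows from $p=2$ because $|f-f_0|\le1$. The case $1\le p<r$ follows from $p=r$ by Jensen's inequality. The case $p=1\ge r$ follows in the same way from an exponent slightly larger than one. We therefore fix $p$ as in \eqref{eq:goal}.

\medskip\noindent\emph{Step 1: approximation of $f_0$.}
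Let $k=\lfloor(\log_2n)/(d+2)\rfloor$, $t_*=2^{-k}$ and $\cT=\{1,1/2,\ldots,t_*\}$. Then $1\le nt_*^{d+2}<2^{d+2}$. Put
\[
b=\frac{dq-1}{2q+1},\qquad\eta_l=t_*2^{b(l-k)},\qquad\nu=t_*^{r-d-2}\asymp nt_*^r\asymp n^{1-\gamma},
\]
with $b=d/2$ for $q=\infty$. The identities $b(3-r)=d-1$ and $brq'=b+1$ give
\begin{equation}\label{eq:id}
\eta_l^{r-2}=\nu\,2^{-l(d-1)}\eta_l,\qquad\eta_l^{rq'}=t_*^{rq'}2^l\eta_l.
\end{equation}

Let $\theta_l$ be the smallest element of $\cT$ that is at least $\min(\eta_l,1)$, and let $h=P_\theta f_0$. Define $\vartheta(\bx)=\theta_Q$, where $Q$ is the leaf of $T_\theta(f_0)$ containing $\bx$. Then $t_*\le\vartheta\le1$, and $|h-f_0|\le\vartheta$ by Lemma~\ref{lem:prune}. Every $Q\in T_\theta(f_0)$ satisfies $\eta_Q\le\theta_Q<\omega_Q(f_0)\le1$. Hence \eqref{eq:id} and Lemma~\ref{lem:pack} give
\begin{equation}\label{eq:treesum}
\sum_{Q\in T_\theta(f_0)}\theta_Q^{r-2}\big(\omega_Q(f_0)/\theta_Q\big)^{1/2}\lesssim\nu.
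\end{equation}
On leaves of level $l\le k$ we have $\vartheta=t_*$. On a leaf of level $l>k$ we have $\vartheta\le2\eta_l$, so by \eqref{eq:id} it contributes $O(t_*^{rq'}2^{-l(d-1)}\eta_l)$ to $\int\vartheta^{rq'}d\bx$. Applying Lemma~\ref{lem:pack} to the parents of these leaves yields $\int\vartheta^{rq'}d\bx\lesssim t_*^{rq'}$. By H\"older's inequality,
\begin{equation}\label{eq:bias}
n\int\vartheta^2dG\le n\int\vartheta^pdG\le n\int\vartheta^rdG\lesssim\nu.
\end{equation}

For $t\in\cT$, let $\theta^t_l=\theta_l$ if $\theta_l\le t$, and $\theta_l^t=1$ otherwise. Put $h_t=P_{\theta^t}f_0$. The recursions for $h$ and $h_t$ agree at all levels with $\theta_l\le t$, so Lemma~\ref{lem:prune} shows that $h_t=h$ on $\{\vartheta\le t\}$. In particular $h_1=h$. Moreover $T_{\theta^t}(f_0)=\{Q\in T_\theta(f_0):\theta_Q\le t\}$ and $L(\theta^t)\lesssim\log n$. By Lemmas~\ref{lem:prune} and \ref{lem:code},
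\begin{equation}\label{eq:Kt}
s(h_t)+\log\frac2{\mu(t,h_t)}\lesssim K_t:=\log n+\sum_{Q\in T_\theta(f_0):\,\theta_Q\le t}\Big(\frac{\omega_Q(f_0)}{\theta_Q}\Big)^{1/2}.
\end{equation}
Since $p\ge r$ and $t_*^{r-2}\log n\lesssim\nu$, we obtain from \eqref{eq:treesum} that
\begin{equation}\label{eq:Ksum}
K_1\lesssim\nu,\qquad\text{and}\qquad\sum_{t\in\cT}t^{p-2}K_t\lesssim\nu\quad\text{if }p<2.
\end{equation}

\medskip\noindent\emph{Step 2: comparison of a draw with its image.}
Fix $t\in\cT$, and write $R=R_{t,h_t}$ and $W(f)=\exp\{\ell(f)-\beta s(f)\}$. Appending $R$ to a sequence of moves multiplies the probability of the sequence by $\mu(t,h_t)/2$. Hence $\Pi_0(f')\ge\frac12\mu(t,h_t)\Pi_0(\{f:Rf=f'\})$ for every $f'$. For every data set, it follows that
\[
\int\frac{W(Rf)}{W(f)}\,d\Pi(f\mid\DD_n)=\frac{\sum_f\Pi_0(f)W(Rf)}{\sum_f\Pi_0(f)W(f)}\le\frac2{\mu(t,h_t)}.
\]
Let $Z_t=\#\{Q\in T(f):\omega_Q(f)\le t\}$. By \eqref{eq:move}, $s(f)-s(Rf)\ge Z_t-s(h_t)$. With $v=f-Rf$, put
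\[
D_t=2v(f-f_0)-\tfrac54v^2,\qquad\Xi_t=\sigma^{-2}\sum_i\big\{\varepsilon_iv(\bX_i)-\tfrac18v(\bX_i)^2\big\}.
\]
Then $\ell(Rf)-\ell(f)=(2\sigma^2)^{-1}\sum_iD_t(\bX_i)-\Xi_t$. Jensen's inequality and \eqref{eq:Kt} now give, for every data set,
\begin{equation}\label{eq:exch}
\int\Big\{\beta Z_t+\frac1{2\sigma^2}\sum_iD_t(\bX_i)-\Xi_t\Big\}\,d\Pi(f\mid\DD_n)\le CK_t.
\end{equation}
Each term is integrable, because $\ell$ is bounded on $\cM$ for fixed data and $se^{-\beta s}$ is bounded.

Let $w=f-h$. We claim that, pointwise,
\begin{equation}\label{eq:D}
D_t\ge\tfrac14\min(w^2,t^2)-2\vartheta^2\Ind\{\vartheta\le t\}-t(6|w|+18\vartheta)\Ind\{\vartheta>t\}.
\end{equation}
If $\vartheta\le t$, then $h_t=h$. Thus $v$ has the sign of $w$ and $\min(t,|w|)\le|v|\le|w|$, which gives $D_t\ge\frac34v^2-2|v|\vartheta\ge\frac14v^2-2\vartheta^2$. If $\vartheta>t$, then $|v|\le3t$ gives $D_t\ge-6t(|w|+\vartheta)-\frac{45}4t^2$. Both cases imply \eqref{eq:D}.

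The function $v$ is constant on the leaves of the tree $T=T(f)\cup T(h_t)$. With $\xi_Q$ as in Lemma~\ref{lem:noise}, the inequalities $y\xi-y^2/8\le2\xi^2$ and $|v|\le3t$ give
\begin{equation}\label{eq:Xi}
\Xi_t\le\sum_{Q\text{ a leaf of }T}\min\big\{2\xi_Q^2,\ 3t\sigma^{-1}N(Q)^{1/2}|\xi_Q|\big\}.
\end{equation}

\medskip\noindent\emph{Step 3: the size of the tree.}
Take $t=1$, so that $Z_1=s(f)$ and $D_1\ge w^2/4-2\vartheta^2$. Let $A$ and $V$ be as in Lemma~\ref{lem:noise}. Then \eqref{eq:Xi} gives $\Xi_1\le2A(s(f)+s(h)+1)+2V$. Since $\beta=4A$, we can absorb the term $2As(f)$ in \eqref{eq:exch} and then take expectations. By \eqref{eq:bias} and \eqref{eq:Ksum},
\begin{equation}\label{eq:size}
\bE\,s(f)\lesssim\nu,\qquad\bE\sum_iw(\bX_i)^2\lesssim\nu.
\end{equation}
In Steps 4--6 we assume $p<2$ and prove the second bound with $|w|^p$ in place of $w^2$.

\medskip\noindent\emph{Step 4: the noise in a short move.}
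Put $\tau_Q=(nG(Q))^{-1/2}\in(0,\infty]$. For $H\in\cT$, the set $T_H=\{Q\in T:\tau_Q\le H\}$ is a tree, and every leaf $Q$ of $T$ with $\tau_Q\le H$ is a leaf of $T_H$. Write $B_H=\#T_H+1$, so that $T_H$ has at most $2^dB_H$ leaves. We split the sum in \eqref{eq:Xi} and apply Lemma~\ref{lem:noise} to each part.

The leaves with $\tau_Q\le t$ contribute at most $2(AB_t+V)$. For $H\in\cT$ with $H>t$, the leaves with $H/2<\tau_Q\le H$ satisfy $\sum N(Q)\lesssim H^{-2}(B_H+V)$ and $\sum\xi_Q^2\lesssim B_H+V$. By the Cauchy--Schwarz inequality, they contribute $O((t/H)(B_H+V))$. In the same way, the leaves with $\tau_Q>1$ contribute $O(t(\#T+1+V))$. Since
\[
\sum_{H\in\cT:\,H\ge t}\frac tH\,\#T_H\le2\sum_{Q\in T}\min(1,t/\tau_Q),
\]
we conclude that
\begin{equation}\label{eq:Xi2}
\Xi_t\le C\Big\{\sum_{Q\in T(f)}\min(1,t/\tau_Q)+t\,s(f)+K_t+V\Big\}.
\end{equation}

\medskip\noindent\emph{Step 5: cubes with a large oscillation.}
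Write $\bar\tau_Q=\max(\tau_Q,t_*)$ and $\bar\omega_Q=\max(\omega_Q(f),t_*)$. We claim that for each fixed $c_0\in(0,1)$, uniformly in $f\in\cM$,
\begin{equation}\label{eq:large}
\sum_Q\bar\tau_Q^{\,p-2}\,\Ind\{\bar\omega_Q>c_0\bar\tau_Q\}\lesssim\nu.
\end{equation}
The cubes that contribute have $\bar\tau_Q<1/c_0$, so it suffices to prove this with $r$ in place of $p$. Put $g_Q=G(Q)/|Q|$ and $\Lambda_l=2^{(d-2b)(l-k)}$. Then
\[
(\eta_Q/\tau_Q)^2=nt_*^{d+2}g_Q/\Lambda_Q.
\]

Consider first the contributing cubes with $g_Q\le\kappa\Lambda_Q$. They satisfy $\tau_Q\ge c_1\eta_Q$ with $c_1=(2^{d+2}\kappa)^{-1/2}$. Hence either $\omega_Q(f)>c_0c_1\eta_Q$ or $t_*>c_0c_1\eta_Q$. Cubes of the first kind contribute $O(\nu)$ by \eqref{eq:id} and Lemma~\ref{lem:pack}. Cubes of the second kind have level at most $k+O(1)$. There are $O(t_*^{-d})$ of them, and each contributes at most $t_*^{r-2}$, so their total is also $O(\nu)$.

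If $q=\infty$, then $\Lambda_l=1$ and no other cubes remain. If $q<\infty$, then $\Lambda_l$ increases geometrically and $\Lambda_l^q=2^l\eta_l$. A cube with $g_Q>\kappa\Lambda_Q$ has $\tau_Q<\eta_Q$, so by \eqref{eq:id},
\[
\bar\tau_Q^{\,r-2}\le\eta_Q^{r-2}(\eta_Q/\tau_Q)^2\lesssim\nu\,|Q|\,\Lambda_Q^{q-1}g_Q.
\]
Let $g^*(\bx)=\sup_{Q\ni\bx}g_Q$. The total contribution of these cubes is at most a multiple of
\[
\nu\int g^*\sum_l\Lambda_l^{q-1}\Ind\{\Lambda_l<g^*\}\,d\bx\lesssim\nu\int(g^*)^q\,d\bx\lesssim\nu,
\]
by Doob's inequality $\|g^*\|_q\le q'\|g\|_q$. This proves \eqref{eq:large}.

\medskip\noindent\emph{Step 6: summation over $t$.}
We multiply \eqref{eq:exch} by $t^{p-2}$ and sum over $t\in\cT$. For $Q\in T(f)$, the smallest $t\in\cT$ with $t\ge\omega_Q(f)$ is at most $2\bar\omega_Q$. Using this fact, and summing geometric series with $1<p<2$, we get
\[
\sum_tt^{p-2}Z_t\ge\frac12\sum_{Q\in T(f)}\bar\omega_Q^{\,p-2},\qquad\sum_tt^{p-2}\min(1,t/\tau_Q)\lesssim\bar\tau_Q^{\,p-2}.
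\]
If $|w|\ge t_*$, some $t\in\cT$ satisfies $t\le|w|<2t$. Thus \eqref{eq:D}, Young's inequality and $\vartheta\ge t_*$ give
\[
\sum_tt^{p-2}D_t\ge\tfrac1{16}(|w|^p-t_*^p)-C\vartheta^{p-1}|w|-C\vartheta^p\ge\tfrac1{32}|w|^p-C'\vartheta^p.
\]
Insert these bounds and \eqref{eq:Xi2}, and take expectations. By \eqref{eq:bias}, \eqref{eq:Ksum} and \eqref{eq:size}, there is a constant $C_1$ such that
\[
\bE\Big\{\frac\beta2\sum_{Q\in T(f)}\bar\omega_Q^{\,p-2}+\frac1{64\sigma^2}\sum_i|w(\bX_i)|^p\Big\}\le C_1\bE\sum_{Q\in T(f)}\bar\tau_Q^{\,p-2}+C_1\nu.
\]
Both sides are finite by \eqref{eq:size}. Choose $c_0\in(0,1)$ with $\beta c_0^{p-2}/2\ge C_1$. If $\bar\omega_Q\le c_0\bar\tau_Q$, the term for $Q$ on the right is at most the term for $Q$ on the left. The remaining terms on the right are bounded by \eqref{eq:large}. Therefore
\begin{equation}\label{eq:emp}
\bE\sum_i|w(\bX_i)|^p\lesssim\nu.
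\end{equation}

\medskip\noindent\emph{Step 7: passage to the $\LL_p(G)$-norm.}
By \eqref{eq:size}, the bound \eqref{eq:emp} holds for $p=2$ as well. For $0<y<1$, the set $\{|w|^p>y\}$ is a union of leaves of $T(f)\cup T(h)$. Applying Lemma~\ref{lem:noise} to it and integrating over $y$ gives
\[
n\int|w|^pdG\le2\sum_i|w(\bX_i)|^p+A(s(f)+s(h)+1)+V.
\]
The right side has expectation $O(\nu)$. Since $|f-f_0|\le|w|+\vartheta$ and $\nu/n\asymp n^{-\gamma}$, we obtain \eqref{eq:goal} from \eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
For a grid with partitions $\mathcal{P}_1,\ldots,\mathcal{P}_d$, let $\delta=\max_j\sum_{F\in\mathcal{P}_j}|F|^2$. Call a cell \emph{small} if all its sides are at most $2\delta$. On each axis, the intervals longer than $2\delta$ have total length at most $1/2$. Hence the small cells have total volume at least $2^{-d}$.

Every function $u$ that is constant on the cells satisfies
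\begin{equation}\label{eq:gridbias}
\|u-f_0\|_p^p\gtrsim\delta.
\end{equation}
To see this, take an axis $j$ attaining the maximum and fix the other coordinates. Along this line, $f_0$ jumps from $0$ to $1$ at $z=d/2-\sum_{i\ne j}x_i$. If $z\in F\in\mathcal{P}_j$, the integral of $|u-f_0|^p$ along the line is at least $2^{-p}\operatorname{dist}(z,\partial F)$. When the other coordinates are uniform, $z$ has a density bounded below on $(0,1)$. Since $\int_F\operatorname{dist}(z,\partial F)\,dz=|F|^2/4$, we obtain \eqref{eq:gridbias}.

(i) Given the grid and the data, the height on a cell $I$ is normal with standard deviation $\sigma_I=\sigma(N(I)+\lambda_I^{-2})^{-1/2}$. It lies within $\sigma_I/10$ of $\{0,1\}$ with probability less than $1/4$. By Markov's inequality, with probability at least $1/2$,
\[
\|f-f_0\|_p^p\ge\frac{10^{-p}}2\sum_{I\text{ small}}|I|\sigma_I^p\gtrsim(1+n\delta^d)^{-p/2}.
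\]
The last step uses Jensen's inequality and $\sum_{I\text{ small}}|I|N(I)\le(2\delta)^dn$. Together with \eqref{eq:gridbias}, this proves (i), because $\max\{\delta,(1+n\delta^d)^{-p/2}\}\gtrsim n^{-p/(pd+2)}$ for all $\delta>0$.

(ii) By \eqref{eq:gridbias}, it suffices to show that $\E_0\Pi_n(\delta\le c_0/J\mid\DD_n)\to0$ for some $c_0>0$. Note that $n/J\asymp J^d\log n$.

We first bound the denominator of the posterior. Consider the event that the grid is as in the hypothesis and each height is within $J^{-1/2}$ of a value taken by $f_0$ on its cell. This event has prior probability at least $\exp(-CJ^d\log n)$. On it, $|f-f_0|\le2$ and $\|f-f_0\|_2^2\lesssim1/J$. The average of $\ell(f)-\ell(f_0)$ under the prior conditioned on this event is a sum of independent terms. Its mean and variance are both $O(n/J)$. By the inequalities of Jensen and Chebyshev, there is a constant $C_1$ such that, with probability tending to one,
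\begin{equation}\label{eq:den}
\int e^{\ell(f)-\ell(f_0)}d\Pi_n\ge\exp(-C_1J^d\log n).
\end{equation}

Let $\alpha=J^{-1/4}$ and $\Omega=\{\sum_i(Y_i-f_0(\bX_i))^2\le n\sigma^2(1+\alpha)\}$. The probability of $\Omega$ under $f_0$ tends to one. Put $\rho(f)=\int\min\{(f-f_0)^2,1\}d\bx$. Chernoff's bound with parameter $\alpha/\sigma^2$ shows that the probability of $\Omega$ under the regression function $f$ is at most
\[
\Big[\frac{e^{\alpha(1+\alpha)}}{\sqrt{1+2\alpha}}\int\exp\Big\{-\frac{\alpha(f-f_0)^2}{\sigma^2(1+2\alpha)}\Big\}d\bx\Big]^n\le\exp\{2n\alpha^2-c_2n\alpha\rho(f)\},
\]
where $c_2>0$ depends only on $\sigma$. This is at most $e^{-n\alpha^2}$ if $\rho(f)\ge C_2\alpha$, where $C_2=3/c_2$.

Now fix a grid with $\delta\le c_0/J$, and let $m=(2c_0/J)^d$. Every small cell has $|I|\le m$. Let $U_I$ be the minimum of $1$ and the squared distance from the height on $I$ to $\{0,1\}$. Then $\rho(f)\ge\sum_{I\text{ small}}|I|U_I$. The prior densities of the heights are uniformly bounded, so $\E e^{-U_I/\alpha}\le C\sqrt\alpha\le\alpha^{1/4}$ for large $n$. By independence and Jensen's inequality, the prior probability of $\{\rho(f)<C_2\alpha\}$ given the grid is at most
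\[
e^{C_2/m}\prod_{I\text{ small}}\big(\E e^{-U_I/\alpha}\big)^{|I|/m}\le\exp\Big\{\frac{C_2-2^{-d-2}\log(1/\alpha)}m\Big\}\le\exp(-2C_1J^d\log n),
\]
provided that $c_0$ is small enough and $n$ is large. By Fubini's theorem,
\[
\E_0\Big[\Ind_\Omega\int_{\{\delta\le c_0/J\}}e^{\ell(f)-\ell(f_0)}d\Pi_n\Big]\le e^{-n\alpha^2}+\exp(-2C_1J^d\log n).
\]
Since $n\alpha^2\gg J^d\log n$, comparison with \eqref{eq:den} completes the proof.
\end{proof}

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:prune}
Let $u\in\cM$, and let $\theta$ be a threshold sequence for which $T_\theta(u)$ is finite. Then $T_\theta(u)$ is a tree. On each of its leaves $Q$, of level $l$ say, the recursion \eqref{eq:rec} satisfies $u_{l'}=u_l$ for all $l'\ge l$, and $|u_l-u|\le\theta_Q$. The limit $P_\theta u$ belongs to $\cM^\circ$, and $T(P_\theta u)\subset T_\theta(u)$.
\end{lemma}

\begin{proof}
In passing from a cube to its parent, the oscillation does not decrease and the threshold does not increase. Hence $T_\theta(u)$ is a tree.

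Among cubes of one level, $\sup_Qu$ and $\inf_Qu$ are nondecreasing in the position of $Q$, and so are $a_Q^-$ and $a_Q^+$. By induction, every $u_l$ is nondecreasing and constant on cubes of level $l$. It takes values in $[0,1]$ because $a_Q^-<1$ and $a_Q^+>0$.

Let $Q$ be a leaf of level $l$. Then $a_Q^--a_Q^+<\omega_Q(u)\le\theta_Q$. The left side is a multiple of $\theta_Q$, so $a_Q^-\le a_Q^+$. Thus on $Q$,
\[
\sup_Qu-\theta_Q\le a_Q^-\le u_l\le a_Q^+\le\inf_Qu+\theta_Q,
\]
which gives $|u_l-u|\le\theta_Q$. If $Q'\subset Q$, then $a_{Q'}^-$ is a multiple of $\theta_Q$ strictly below $\sup_Qu$, so $a_{Q'}^-\le a_Q^-$. Similarly, $a_{Q'}^+\ge a_Q^+$. The later steps of the recursion therefore leave the value on $Q$ unchanged.
\end{proof}

\begin{lemma}\label{lem:code}
There is a constant $C=C(d)$ such that $\#\{h\in\mathcal{H}:\mathrm{cx}(h)\le z\}\le e^{Cz}$ for all $z\ge1$. In particular, $\log j\le C\,\mathrm{cx}(h^{(j)})$.
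\end{lemma}

\begin{proof}
By Lemma~\ref{lem:prune}, $P_\theta u$ is determined by $\theta$, the tree $T_\theta(u)$, and the pairs $(a_Q^-,a_Q^+)$ at its members and leaves. We encode these by a binary string.

Write $\log_2(1/\theta_0)$ and the successive decrements of $\log_2(1/\theta_l)$ in unary. Add the pair at the root, and one bit stating whether the root is in the tree. This takes $O(1+L(\theta)+\log_2(1/\theta_0))$ bits.

Then proceed down the tree. Once the pair at $Q\in T_\theta(u)$ is known, the values of $u$ on $Q$ are known to lie in $[a_Q^+-\theta_Q,a_Q^-+\theta_Q]$. This interval has length less than $\omega_Q(u)+2\theta_Q$. For a child $Q'$, each of $a_{Q'}^\pm$ therefore belongs to a known set with at most $\omega_Q(u)/\theta_Q+4$ elements. Since $\omega_Q(u)>\theta_Q$, we can record the pairs at all children, and which children are in the tree, with $O((\omega_Q(u)/\theta_Q)^{1/2})$ bits.

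The total length is at most a constant times the expression in \eqref{eq:comp}. Counting the strings proves the lemma.
\end{proof}

\begin{lemma}\label{lem:pack}
Let $\eta_l=\eta_02^{bl}$ with $\eta_0,b>0$, and let $c>0$. For every $u\in\cM$,
\[
\sum_{l\ge0}\ \sum_{Q\text{ of level }l}2^{-l(d-1)}\eta_l\Big(\frac{\omega_Q(u)}{\eta_l}\Big)^{1/2}\Ind\{\omega_Q(u)>c\eta_l\}\le C(d,b,c).
\]
\end{lemma}

\begin{proof}
We first show that, whatever the value of $\eta_0$,
\begin{equation}\label{eq:pack}
\sum_l2^{-l(d-1)}\eta_l\,\#\{Q\text{ of level }l:\omega_Q(u)>\eta_l\}\le\frac{2^{d+1}}{1-2^{-b}}.
\end{equation}
Only finitely many cubes are counted, because $\eta_l\to\infty$. Extend $u$ to $\RR^d$ by $u(\bx)=\sup\{u(\bx'):\bx'\in[0,1)^d,\ \bx'\preceq\bx\}$, with $\sup\emptyset=0$. For $\bm y\in\RR^{d-1}$, the function $\phi_{\bm y}(z)=u(y_1+z,\ldots,y_{d-1}+z,z)$ is nondecreasing with values in $[0,1]$.

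To a cube $Q$ of level $l$ with lower corner $\bm z$, attach
\[
U_Q=\prod_{j<d}[z_j-z_d,\ z_j-z_d+2^{-l})\subset(-1,1)^{d-1},\qquad F_Q=[z_d-2^{-l},\ z_d+2^{-l}].
\]
If $\bm y\in U_Q$, the endpoints of $F_Q$ correspond to a point below all of $Q$ and a point above all of $Q$. So $\phi_{\bm y}$ increases by at least $\omega_Q(u)$ over $F_Q$.

Fix $\bm y$, and consider the counted cubes with $\bm y\in U_Q$. At a given level, they have distinct values of $z_d$. Go through them from the finest level to the coarsest, and select a cube if the interior of its interval is disjoint from the interiors of those already selected. The selected cubes satisfy $\sum\eta_Q\le1$. The interval of any other cube overlaps that of a selected cube of the same or a finer level. A selected interval of level $l$ overlaps at most four intervals of each level $l'\le l$. Hence the sum of $\eta_Q$ over all counted cubes with $\bm y\in U_Q$ is at most $4/(1-2^{-b})$. Integrating over $\bm y$ proves \eqref{eq:pack}.

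Finally, $x^{1/2}\Ind\{x>c\}\le\sum_{j\ge0}(c2^{j+1})^{1/2}\Ind\{x>c2^j\}$. Apply \eqref{eq:pack} to the sequence $(c2^j\eta_l)_l$ for each $j$. The sum in the lemma is then at most a constant times $\sum_j(c2^{j+1})^{1/2}/(c2^j)<\infty$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{as:data} hold and $A=2^{d+3}$. Put $\xi_Q=\sigma^{-1}N(Q)^{-1/2}\sum_{i:\bX_i\in Q}\varepsilon_i$, with $\xi_Q=0$ if $N(Q)=0$. There is a random variable $V\ge0$ with $\E_0V\le5$ such that, for every tree $T$ and every union $U$ of its leaves,
\[
\max\Big\{\sum_{Q\text{ a leaf of }T}\xi_Q^2,\ \ N(U)-2nG(U),\ \ nG(U)-2N(U)\Big\}\le A(\#T+1)+V.
\]
\end{lemma}

\begin{proof}
Let $\#T=m$ and $M=2^d(m+1)$. The tree has at most $M$ leaves. It is described by one bit for the root and one for each child of a member. There are therefore at most $4^M$ pairs $(T,U)$ with $\#T=m$.

Given the design, the variables $\xi_Q$ at the leaves are independent and sub-Gaussian with parameter one. Each has $\E_0(e^{\xi_Q^2/4}\mid\bX_1,\ldots,\bX_n)\le\sqrt2$, so $\E_0\exp(\sum\xi_Q^2/4)\le2^{M/2}$. The bound $\E_0e^{zN(U)}\le\exp\{nG(U)(e^z-1)\}$, with $z=1/4$ and $z=-1/2$, gives
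\[
\E_0e^{\{N(U)-2nG(U)\}/4}\le1,\qquad\E_0e^{\{nG(U)-2N(U)\}/4}\le1.
\]
Let $V$ be the smallest nonnegative number for which all the inequalities of the lemma hold. Since $A(m+1)/4=2M$ and $M\ge4(m+1)$,
\[
\E_0e^{V/4}\le1+3\sum_{m\ge0}\big(2^{5/2}e^{-2}\big)^{4(m+1)}\le3.
\]
Jensen's inequality gives $\E_0V\le4\log3<5$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Cas} I.~Castillo. Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.}, 2:1281--1299, 2008.

\bibitem{CG} M.~Chakraborty and S.~Ghosal. Convergence rates for Bayesian estimation and testing in monotone regression. \emph{Electron. J. Stat.}, 15:3478--3503, 2021.

\bibitem{CGS} S.~Chatterjee, A.~Guntuboyina and B.~Sen. On matrix estimation under monotonicity constraints. \emph{Bernoulli}, 24:1072--1100, 2018.

\bibitem{mBART} H.~A. Chipman, E.~I. George, R.~E. McCulloch and T.~S. Shively. mBART: multidimensional monotone BART. \emph{Bayesian Anal.}, 17:515--544, 2022.

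\bibitem{CDDD} A.~Cohen, W.~Dahmen, I.~Daubechies and R.~DeVore. Tree approximation and optimal encoding. \emph{Appl. Comput. Harmon. Anal.}, 11:192--226, 2001.

\bibitem{CDPX} A.~Cohen, R.~DeVore, P.~Petrushev and H.~Xu. Nonlinear approximation and the space $BV(\RR^2)$. \emph{Amer. J. Math.}, 121:587--628, 1999.

\bibitem{DZ} H.~Deng and C.-H. Zhang. Isotonic regression in multi-dimensional spaces and graphs. \emph{Ann. Statist.}, 48:3672--3698, 2020.

\bibitem{FLN} K.~Fokianos, A.~Leucht and M.~H. Neumann. On integrated $L^1$ convergence rate of an isotonic regression estimator for multivariate observations. \emph{IEEE Trans. Inform. Theory}, 66:6389--6402, 2020.

\bibitem{GW} F.~Gao and J.~A. Wellner. Entropy estimate for high-dimensional monotonic functions. \emph{J. Multivariate Anal.}, 98:1751--1764, 2007.

\bibitem{GV} S.~Ghosal and A.~van der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.

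\bibitem{Han} Q.~Han, T.~Wang, S.~Chatterjee and R.~J. Samworth. Isotonic regression in general dimensions. \emph{Ann. Statist.}, 47:2440--2471, 2019.

\bibitem{HJ} J.~Heo and S.~Jeong. RoBART: Bayesian additive regression trees with tree-specific rotations. arXiv:2610.10214, 2026.

\bibitem{HRS} M.~Hoffmann, J.~Rousseau and J.~Schmidt-Hieber. On adaptive posterior concentration rates. \emph{Ann. Statist.}, 43:2259--2295, 2015.

\bibitem{KM} J.~Kim and S.~Mak. Isotonic surrogate modeling for computer experiments with many input variables. arXiv:2609.35354, 2026.

\bibitem{KP} M.~A. Krasnosel'ski\u{\i} and A.~V. Pokrovski\u{\i}. \emph{Systems with Hysteresis}. Springer, 1989.

\bibitem{LV} M.~Li and P.~Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, third edition, 2008.

\bibitem{SA} O.~Saarela and E.~Arjas. A method for Bayesian monotonic multiple regression. \emph{Scand. J. Stat.}, 38:499--513, 2011.

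\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{WG} K.~Wang and S.~Ghosal. Posterior contraction and testing for multivariate isotonic regression. arXiv:2211.12595, 2022.

\end{thebibliography}

\end{document}
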